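\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}

\def\SC{\operatorname{SC}}
\def\sSC{{}^*\!\operatorname{SC}}
\def\EB{\operatorname{EB}}
\def\RSI{\operatorname{RSI}}
\def\PL{\operatorname{PL}}
\def\QG{\operatorname{QG}}
\def\R{\mathbb{R}}
\def\C{\mathcal{C}}
\def\F{\mathcal{F}_{X^*}}

\title{A Short Proof of the Continuity of Condition Numbers\\ for First-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order algorithms are tuned from constants that bound the objective function above and below. Guille-Escuret, Goujaud, Girotti and Mitliagkas showed that ten alternatives to smoothness and strong convexity have constants that are continuous under perturbations measured in their star norm. We give a short, self-contained proof of this theorem, with explicit moduli. The ten conditions are bounds on five elementary expressions in a normalized function value and a normalized gradient. One minimization shows that every lower condition keeps the normalized value away from zero, and the triangle inequality does the rest. We also give brief proofs of the two companion theorems, on the stability of the iterates and on the discontinuity of smoothness and strong convexity.
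\end{abstract}

\section{Introduction}

The step size of a first-order algorithm (FOA) is usually computed from a smoothness constant $L$ and a strong convexity constant $\mu$, and its guaranteed rate depends on the ratio $L/\mu$. Such a rule is reliable only if objectives that look alike to the algorithm have similar constants.

In \cite{GGGM}, Guille-Escuret, Goujaud, Girotti and Mitliagkas make this requirement precise through a norm $\|\cdot\|_*$ on perturbations. They show that a small perturbation barely moves the iterates of a continuous FOA (their Theorem 4.5), although it can destroy smoothness and strong convexity (their Theorem 4.11). Their main theorem (Theorem 5.5) supplies the remedy: five weaker lower conditions are continuous, and so are the five matching upper conditions at functions with quadratic growth.

In this paper we reprove the main theorem under its original hypotheses (Theorem \ref{main}). The original proof goes through the conditions one at a time and relies on a separate gradient flow argument. We write all ten conditions in the same normalized variables (Section \ref{sec:conditions}) and treat them together. The only existence statement needed is that a continuous function tending to $+\infty$ at infinity has a minimizer. We also reprove the two companion theorems (Section \ref{sec:continuity}). The three proofs use no result of \cite{GGGM} or of any other work cited below.

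\section{Related Work}

The framework and the three continuity and discontinuity statements are due to \cite{GGGM}, as is the elementary estimate \eqref{basic}. We know of no other proof of the main theorem than the one given there.

The step of substance is that each lower condition implies \emph{quadratic growth} (Lemma \ref{growth}). These implications are known, with the same constants; see \cite[Section 1.3]{RB} for their history. For the \emph{Polyak--{\L}ojasiewicz} condition, one approach bounds the length of a gradient flow by means of $\sqrt{f-f^*}$ \cite{OV,KNS}, and this is the approach of \cite{GGGM}. Another uses Ioffe's basic lemma \cite{Ioffe}, which rests on Ekeland's variational principle \cite{Ekeland}. For the \emph{error bound} condition, the sharp implication was obtained by Corvellec and Motreanu \cite{CM}, whose method combines the variational principle with a change of metric. Liao, Ding and Zheng \cite{LDZ} treat both conditions for weakly convex functions, by one application of the basic lemma and another of Ekeland's principle. The retrospective \cite{KNS26} singles out the passage to quadratic growth as the difficult implication in the hierarchy of \cite{KNS}.

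We borrow two devices from this literature. One is the square root of $f-f^*$. The other is to minimize a function plus a multiple of the distance to a point, the familiar finite-dimensional substitute for Ekeland's principle \cite{HU}; see also \cite[Theorem 5.1]{DIL} for an elementary proof of the basic lemma. What we add is a single inequality, \eqref{common}, shared by all five lower conditions. It lets one minimization replace the separate implications, and the variables in which it is written also dispose of the case-by-case perturbation estimates.

\section{Setup and notation}

Throughout, $f\in C^1(\R^d)$ has a nonempty set $X^*$ of global minimizers and minimum value $f^*$. As in \cite{GGGM}, the set $X^*$ is convex. We write $\|\cdot\|$ for the Euclidean norm, $x_p^*$ for the point of $X^*$ nearest to $x$, and
\[
r(x)=d(x,X^*)=\|x-x_p^*\|.
\]
The function $f$ is \emph{$L$-smooth} if
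\[
D_f(x,y)=\frac{2\big(f(y)-f(x)-\langle\nabla f(x),y-x\rangle\big)}{\|y-x\|^2}
\]
is at most $L$ for all $x\neq y$. It is \emph{$\mu$-strongly convex} if $D_f(x,y)\geq\mu$ for all $x\neq y$.

\begin{Def}[\bf Continuous FOA]
An FOA is \emph{continuous} if, for every $n$, its iterate $x_{n+1}$ is a continuous function of the data $\big(x_i,f(x_i),\nabla f(x_i)\big)_{0\leq i\leq n}$. Once the algorithm is fixed, $x_i(f,z)$ denotes its $i$-th iterate on $f$ from $x_0=z$.
\end{Def}

\section{Continuity of algorithms and of conditions}\label{sec:continuity}

This section recalls the framework of \cite{GGGM} and states the two companion theorems. They are proved in Appendix \ref{app:continuity}.

\subsection{Star norm and stability of the iterates}

\begin{Def}[\bf Star norm]
Let $\F$ be the space of functions $h\in C^1(\R^d)$ that vanish on $X^*$ and satisfy $\|\nabla h\|\leq\eta\, r$ on $\R^d$ for some $\eta\geq0$. The least such $\eta$ is the \emph{star norm} $\|h\|_*$.
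\end{Def}

Since $h(x_p^*)=0$ and $r\big(x_p^*+t(x-x_p^*)\big)\leq t\,r(x)$ for $t\in[0,1]$, integration along the segment from $x_p^*$ to $x$ gives $|h(x)|\leq\int_0^1\|h\|_*\,t\,r(x)^2\,dt$. Thus every $h\in\F$ satisfies
\begin{equation}\label{basic}
\|\nabla h(x)\|\leq\|h\|_*\,r(x),\qquad |h(x)|\leq\tfrac12\|h\|_*\,r(x)^2 .
\end{equation}

\begin{Th}[{\cite[Theorem 4.5]{GGGM}}]\label{iterates}
Fix a continuous FOA, a compact set $\mathcal K\subset\R^d$, an index $i$ and $\varepsilon>0$. There is $\eta>0$ such that
\[
\|x_i(f+h,z)-x_i(f,z)\|<\varepsilon
\]
for all $z\in\mathcal K$ and all $h\in\F$ with $\|h\|_*<\eta$.
\end{Th}

\subsection{Continuity of a condition}

A \emph{lower condition} is a family of sets $\C^-(\mu)\subseteq C^1(\R^d)$ that shrinks as $\mu$ grows. An \emph{upper condition} is a family $\C^+(L)\subseteq C^1(\R^d)$ that grows with $L$.

\begin{Def}[\bf Continuity]
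The condition $\C^-$ is \emph{continuous at $f$} if, whenever $f\in\C^-(\mu)$ and $0<\varepsilon<\mu$, there is $\eta>0$ such that $f+h\in\C^-(\mu-\varepsilon)$ for all $h\in\F$ with $\|h\|_*\leq\eta$. Continuity of $\C^+$ at $f$ is defined in the same way, with $f\in\C^+(L)$, $\varepsilon>0$ and $f+h\in\C^+(L+\varepsilon)$. A condition is \emph{continuous} if it is continuous at every $f$ that satisfies it with a positive constant.
\end{Def}

The restriction $\varepsilon<\mu$ loses nothing, since the sets are nested. The classical conditions fail this test, and one fixed direction of perturbation is enough to show it.

\begin{Th}\label{discontinuity}
Let $f$ be $\bar\mu$-strongly convex and $\bar L$-smooth, with $\bar\mu>0$. There is $h\in\F$ with $\|h\|_*\leq1$ such that, for every $\varepsilon>0$, the function $f+\varepsilon h$ is not convex and is not $L$-smooth for any $L$.
\end{Th}

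The family $h_\varepsilon=\varepsilon h$ therefore has all the properties required in \cite[Theorem 4.11]{GGGM}.

\section{Alternative conditions}\label{sec:conditions}

For $x\notin X^*$, define the normalized value, gradient and direction
\begin{equation}\label{variables}
a=\frac{2(f(x)-f^*)}{r(x)^2}>0,\qquad v=\frac{\nabla f(x)}{r(x)},\qquad u=\frac{x-x_p^*}{r(x)} .
\end{equation}
Note that $\|u\|=1$.

\begin{Def}[\bf Lower and upper conditions]\label{conditions}
Let $\mu,L>0$. For each row $\C$ below, $f\in\C^-(\mu)$ means that the stated inequality holds for all $x\in\R^d$, and $f\in\C^+(L)$ means that the reverse inequality holds for all $x$, with $L$ in place of $\mu$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
$\C$ & Inequality defining $\C^-(\mu)$ & Quotient $Q$\\
\midrule
$\QG$ & $f(x)-f^*\geq\frac\mu2 r(x)^2$ & $a$\\
$\EB$ & $\|\nabla f(x)\|\geq\mu\, r(x)$ & $\|v\|$\\
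$\RSI$ & $\langle\nabla f(x),x-x_p^*\rangle\geq\mu\, r(x)^2$ & $\langle v,u\rangle$\\
$\sSC$ & $f^*\geq f(x)+\langle\nabla f(x),x_p^*-x\rangle+\frac\mu2 r(x)^2$ & $2\langle v,u\rangle-a$\\
$\PL$ & $\frac12\|\nabla f(x)\|^2\geq\mu\,(f(x)-f^*)$ & $\|v\|^2/a$\\
\bottomrule
\end{tabular}
\end{center}
The rows are quadratic growth, the error bound, the restricted secant inequality, star strong convexity (or star smoothness), and the Polyak--{\L}ojasiewicz condition.
\end{Def}

On $X^*$ the gradient vanishes and all five inequalities are equalities. Hence
\begin{equation}\label{dictionary}
f\in\C^-(\mu)\iff Q\geq\mu\ \text{ off }X^*,\qquad\quad
f\in\C^+(L)\iff Q\leq L\ \text{ off }X^*.
\end{equation}

\begin{Th}[{\cite[Theorem 5.5]{GGGM}, with explicit constants}]\label{main}
The five lower conditions are continuous. The five upper conditions are continuous at every $f$ that belongs to $\QG^-(\mu)$ for some $\mu>0$.

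More precisely, let $\C$ be a row of Definition \ref{conditions} and let $h\in\F$ with $\|h\|_*\leq\eta<\mu/3$.
\begin{enumerate}
\item[(i)] If $f\in\C^-(\mu)$, then $f+h\in\C^-(\mu-3\eta)$.
\item[(ii)] If $f\in\C^+(L)\cap\QG^-(\mu)$, then $f+h\in\C^+(L_\eta)$, where
\[
L_\eta=L+3\eta\quad\text{if }\C\neq\PL,\qquad\quad
L_\eta=\frac{(\sqrt{\mu L}+\eta)^2}{\mu-\eta}\quad\text{if }\C=\PL .
\]
\end{enumerate}
In both cases the set of global minimizers of $f+h$ is $X^*$.
\end{Th}
\noindent\emph{Proof.} See Appendix \ref{app:main}.

\section{Discussion}

The conditions on $f+h$ refer to the minimizers of $f+h$, so these must be identified before any constants are compared. This is the role of quadratic growth, and no weaker property would do. Indeed, $h=-\frac\eta2r^2$ has gradient $-\eta(x-x_p^*)$ and star norm at most $\eta$, and the points of $X^*$ minimize $f+h$ only if $f\in\QG^-(\eta)$. In \cite{GGGM} the minimizers are checked within the argument for $\PL$, and the route given there from $\EB^-$ to $\QG^-$ assumes $\QG^+$ as well. Lemma \ref{growth} settles the point for all five lower conditions with no further hypothesis.

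The common treatment gives the best constant that is valid for all rows in (i). Take $f(x)=\frac\mu2x^2$ on $\R$ and $h(x)=\eta\int_0^xt\,\sigma(t)\,dt$, where $\sigma:\R\to[-1,1]$ is continuous, equals $1$ on $[0,1-\delta]$, and has $\sigma(1)=-1$. Then $\|h\|_*=\eta$. At $x=1$ the normalized gradient of $f+h$ is $\mu-\eta$, and its normalized value tends to $\mu+\eta$ as $\delta\to0$. The quotient for $\sSC$ therefore tends to $\mu-3\eta$.

\section{Conclusion}

The star norm controls the normalized value $a$ and the normalized gradient $v$. The ten alternative conditions depend on the objective only through these two quantities and its set of minimizers, so they are continuous once $a$ is bounded away from zero. Every lower condition provides that bound. Smoothness and strong convexity measure curvature between arbitrary pairs of points, which the star norm does not control.

\appendix

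\section{Stability and discontinuity}\label{app:continuity}

\paragraph{Proof of Theorem \ref{iterates}.}
We first show by induction on $n$ that
\begin{equation}\label{sequential}
\|h_k\|_*\to0\ \text{ and }\ z_k\to z\quad\Longrightarrow\quad x_n(f+h_k,z_k)\to x_n(f,z).
\end{equation}
This is trivial for $n=0$. Whenever $y_k\to y$, the numbers $r(y_k)$ are bounded, so \eqref{basic} gives $(f+h_k)(y_k)\to f(y)$ and $\nabla(f+h_k)(y_k)\to\nabla f(y)$. Hence, if \eqref{sequential} holds for the indices $0,\dots,n$, all the data used to compute the next iterate converge to the data for $f$ and $z$. Continuity of the FOA gives \eqref{sequential} for $n+1$.

If the theorem failed, there would be $h_k\in\F$ and $z_k\in\mathcal K$ with $\|h_k\|_*\to0$ and $\|x_i(f+h_k,z_k)-x_i(f,z_k)\|\geq\varepsilon$. Pass to a subsequence with $z_k\to z$. By \eqref{sequential}, applied to $(h_k)$ and to the zero sequence, both iterates tend to $x_i(f,z)$. This is a contradiction. \qed

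\paragraph{Proof of Theorem \ref{discontinuity}.}
Strong convexity gives $X^*=\{x^*\}$. Fix a unit vector $e$ and set
\[
h(x)=\omega\big(\langle x-x^*,e\rangle\big),\qquad \omega(t)=\sin t-t\cos t .
\]
Since $\omega(0)=0$ and $|\omega'(t)|=|t\sin t|\leq|t|$, we have $h\in\F$ and $\|h\|_*\leq1$. At $x=x^*+k\pi e$, with $k\in\mathbb N$, Taylor's formula gives
\[
\lim_{s\to0}D_h(x,x+se)=\omega''(k\pi)=(-1)^kk\pi .
\]
As $\bar\mu\leq D_f\leq\bar L$, the function $D_{f+\varepsilon h}=D_f+\varepsilon D_h$ is unbounded both above and below. \qed

\section{Proof of Theorem \ref{main}}\label{app:main}

\begin{Lem}\label{growth}
For every row $\C$ of Definition \ref{conditions}, if $f\in\C^-(\mu)$ then $f\in\QG^-(\mu)$.
\end{Lem}

\begin{proof}
We have $\langle v,u\rangle\leq\|v\|=\sqrt{a\cdot\|v\|^2/a}$ and $2\|v\|-a\leq\|v\|^2/a$. So each of the five quotients satisfies
\begin{equation}\label{common}
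Q\leq\max\big\{a,\ \|v\|^2/a\big\}.
\end{equation}
Put $F=\sqrt{2(f-f^*)}$. Off $X^*$ this function is differentiable, with $F^2/r^2=a$ and $\|\nabla F\|^2=\|v\|^2/a$. By \eqref{dictionary} and \eqref{common},
\begin{equation}\label{either}
\max\big\{F/r,\ \|\nabla F\|\big\}\geq\sqrt\mu\qquad\text{off }X^*.
\end{equation}

Fix $x\in\R^d$ and $0<c<\sqrt\mu$. The function $z\mapsto F(z)+c\|z-x\|$ is continuous and tends to $+\infty$ at infinity, so it has a minimizer $y$. We claim that $F(y)\geq c\,r(y)$. If $y\in X^*$, both sides vanish. Otherwise, minimality and the triangle inequality give $F(z)\geq F(y)-c\|z-y\|$ for all $z$. Thus $\|\nabla F(y)\|\leq c<\sqrt\mu$, and the claim follows from \eqref{either}. Comparing $y$ with $z=x$, we get
\[
F(x)\geq F(y)+c\|y-x\|\geq c\,\big(r(y)+\|y-x\|\big)\geq c\,r(x).
\]
Let $c\to\sqrt\mu$ and square.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
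We have $a\geq\mu$ off $X^*$, by Lemma \ref{growth} in case (i) and by hypothesis in case (ii). The function $f+h$ equals $f^*$ on $X^*$, and \eqref{basic} gives
\[
f+h-f^*\geq\tfrac12(\mu-\eta)\,r^2 .
\]
So $f+h$ has the same minimizers and minimum value as $f$, and hence the same $r$ and $u$. Fix $x\notin X^*$ and mark with a tilde the quantities attached to $f+h$. By \eqref{basic} and \eqref{variables},
\begin{equation}\label{close}
|\tilde a-a|\leq\eta,\qquad\|\tilde v-v\|\leq\eta .
\end{equation}

For the quotients $a$, $\|v\|$, $\langle v,u\rangle$ and $2\langle v,u\rangle-a$, this gives $|\tilde Q-Q|\leq3\eta$. By \eqref{dictionary}, (i) and (ii) hold for the first four rows.

For $Q=\|v\|^2/a$, put $s=\sqrt{\mu/a}\leq1$, so that $s^2a=\mu$ and $s\|v\|=\sqrt{\mu Q}$. By \eqref{close},
\[
\tilde Q=\frac{(s\|\tilde v\|)^2}{s^2\tilde a},\qquad\text{where}\quad
\big|\,s\|\tilde v\|-\sqrt{\mu Q}\,\big|\leq\eta\quad\text{and}\quad|s^2\tilde a-\mu|\leq\eta .
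\]
Therefore
\[
Q\geq\mu\ \Longrightarrow\ \tilde Q\geq\frac{(\mu-\eta)^2}{\mu+\eta}\geq\mu-3\eta,
\qquad\quad
Q\leq L\ \Longrightarrow\ \tilde Q\leq\frac{(\sqrt{\mu L}+\eta)^2}{\mu-\eta},
\]
which proves (i) and (ii) for $\PL$.

Finally, $\mu-3\eta\to\mu$ and $L_\eta\to L$ as $\eta\to0$, which gives the asserted continuity.
\end{proof}

\end{document}
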